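\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\begin{center}
{\large\bf On exact dominance conditions for balanced loss functions}

\bigskip
{\sc Summary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study when a spherically symmetric observation $X\in\R^d$ can be improved upon as an estimator of its centre $\theta$ under the loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$. For scale mixtures of normals, non-constant completely monotone $\rho'$ and $d\ge4$, we strictly enlarge the Marchand--Strawderman range of dominating Baranchik-type estimators with concave shrinkage function. In the normal model the new range is necessary as well as sufficient. For $d=3$ the earlier range needs a correction, and we find the best constant for it. For unimodal densities under mild moment conditions, any concave $\rho$ and any $0<\omega<1$, we then characterize the inadmissibility of $X$ by an integral test. For $\rho(t)=t^\beta$, $X$ is inadmissible if and only if $(d-1)(2\beta-1)>1$. A larger dominance range is also obtained for the loss $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$.

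\section{Introduction}

A balanced loss, in the sense of Zellner (1994), charges an estimate both for its error and for its distance from a target estimator. Let $X$ have density $f(\|x-\theta\|^2)$ on $\R^d$, and take $X$ as the target. With squared distances, risk comparisons reduce to those under ordinary squared error (Dey et al., 1999). No such reduction is available for
\begin{equation}\label{lossrho}
\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2)
\end{equation}
or for
\begin{equation}\label{lossell}
\ell\left(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\right),
\end{equation}
where $0\le\omega<1$ and $\rho,\ell$ are increasing and concave.

The frequentist study of these losses was begun by Marchand \& Strawderman (2020), hereafter MS.\footnote{Statements attributed to MS refer to the April 2019 version, arXiv:1904.03171, with its theorems and lemmas numbered consecutively.} They built on the work for $\omega=0$ of Strawderman (1974), Brandwein \& Strawderman (1980) and Kubokawa et al.\ (2015). Their Theorem 3 concerns loss \eqref{lossrho}, scale mixtures of normals, and completely monotone $\rho'$ with $\rho'(0)<\infty$. It states that Baranchik-type estimators $(1-a\,r(\|X\|^2)/\|X\|^2)X$ with $d\ge4$, and James--Stein estimators with $d\ge3$, dominate $X$ when $0<a<a_{MS}$, where
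\begin{equation}\label{aMS}
a_{MS}=\frac{2(1-\omega)K^2}{\{\omega\rho'(0)+(1-\omega)K\}\,\E\{\rho'(R^2)/R^2\}},\qquad R=\|X-\theta\|,\quad K=\E\rho'(R^2).
\end{equation}
Hobbad et al.\ (2021) reached all spherical densities with $\E R^{\pm2}<\infty$ and all concave $\rho$ with $\rho'(0)<\infty$, for $d\ge4$, concave $r$, and the smaller cut-off $(d-2)a_{MS}/d$. As far as we know, these are the strongest available results. Both give sufficient conditions only, and both exclude the power losses $\rho(t)=t^\beta$, $\beta<1$.

Our aim is to obtain exact conditions, and we do so in two respects. The first concerns how much one may shrink. Theorem \ref{thm:cutoff} gives a cut-off $a^*$ which exceeds $a_{MS}$ for every mixture, every $\omega$ and every non-linear $\rho$ in the setting of MS, when $d\ge4$ and $r$ is concave. Theorem \ref{thm:sharp} shows that $a^*$ is the true cut-off in the normal model. It also shows that the three-dimensional statement of MS fails for some losses, and that the constant with which we repair it is optimal.

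The second concerns whether any improvement is possible. For $\omega>0$ and unimodal $f$, Theorem \ref{thm:test} shows that $X$ is inadmissible under \eqref{lossrho} if and only if
\begin{equation}\label{test}
\int_1^\infty\Lambda(t^{1-d})\,dt<\infty,\qquad\text{where}\quad\Lambda(\tau)=\min_{\tau\le u\le1}\frac{\rho(u^2)}{u}.
\end{equation}
The condition $\rho'(0)<\infty$ turns out to be necessary for Baranchik-type estimators to dominate, but not for other estimators. For a broad class of unbalanced losses the Stein effect starts in dimension three (Brown, 1966). Under \eqref{lossrho} it can start in any dimension $d\ge3$, or never.

Section 2 contains preliminary material. Section 3 deals with the cut-off, and Section 4 with the integral test. Section 5 applies the main inequality of Section 3 to loss \eqref{lossell}.

\section{Preliminary definitions and results}

Write $Z=X-\theta$, $R=\|Z\|$ and $L(z)=\rho(\|z\|^2)$. Let $N\sim N_d(0,I_d)$, and let $U$ be uniform on the unit sphere. The risk of the estimator under discussion minus that of $X$ is denoted by $\Delta(\theta)$. In Sections 3 and 5 the model is
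\begin{equation}\label{mixture}
X\mid V\sim N_d(\theta,VI_d),\qquad V\sim G.
\end{equation}
Baranchik-type estimators (Baranchik, 1970) are written as
\[
\delta_{a,r}(X)=X+g_{a,r}(X),\qquad g_{a,r}(x)=-a\psi(x)x,\qquad\psi(x)=\frac{r(\|x\|^2)}{\|x\|^2},
\]
where $a>0$ and, on $(0,\infty)$,
\begin{equation}\label{rcond}
0<r\le1,\qquad r(t)\text{ is non-decreasing},\qquad r(t)/t\text{ is non-increasing}.
\end{equation}
Such an $r$ is locally Lipschitz. We distinguish three cases, each with a constant $\kappa$:
\begin{center}
\begin{tabular}{lll}
(I) & $d\ge4$, $r$ concave and satisfying \eqref{rcond}: & $\kappa=1$;\\
(II) & $d\ge4$, any $r$ satisfying \eqref{rcond}: & $\kappa=5/4$;\\
(III) & $d=3$, $r\equiv1$: & $\kappa=\kappa_3=\sup_{\xi>0}\varphi(\xi)$.
\end{tabular}
\end{center}
Here
\[
\varphi(\xi)=\xi\int_0^1e^{-\xi(1-u^2)/2}\,du=\int_0^{\xi/2}e^{-s}(1-2s/\xi)^{-1/2}\,ds.
\]
Since $\varphi(\xi)=1+\xi^{-1}+O(\xi^{-2})$ as $\xi\to\infty$, we have $1<\kappa_3<\infty$. Numerically, $\kappa_3\approx1.285$.

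For fixed $\theta$, and with $\psi_2(x)=r^2(\|x\|^2)/\|x\|^2$, put
\[
m(v)=\E\psi(\theta+\sqrt v\,N),\qquad h(v)=v\,m(v),\qquad m_2(v)=\sup_{v'\ge v}\E\psi_2(\theta+\sqrt{v'}N).
\]
Part (a) of the next lemma goes back to Strawderman (1974).

\begin{lemma}\label{lem:m}
In cases (I)--(III):
\begin{enumerate}
\item[\bf(a)] $h$ is non-decreasing and $0<h\le1/(d-2)$;
\item[\bf(b)] $m_2(v)\le\kappa\,m(w)$ whenever $0<w\le v$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} {\bf(a)} We have $h(v)=\E\{r(vT)/T\}$ with $T\sim\chi^2_d(\|\theta\|^2/v)$. The function $r(vt)/t$ is non-decreasing in $v$ and non-increasing in $t$, while $T$ is stochastically non-increasing in $v$. Also $h\le\E(1/\chi_d^2)=1/(d-2)$.

{\bf(b)} It is enough to prove
\begin{equation}\label{heat}
\E\psi_2(y+\sqrt t\,N)\le\kappa\psi(y),\qquad y\ne0,\ t\ge0,
\end{equation}
since we can then take $t=v'-w$ and average over $y\sim N_d(\theta,wI_d)$. Integrating the Laplace transform of the non-central chi-square law gives
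\[
\E\{1/\chi^2_d(\xi)\}=\int_0^1u^{d-3}e^{-\xi(1-u^2)/2}\,du.
\]
For $d=3$ this equals $\varphi(\xi)/\xi$, which settles case (III). For $d\ge4$ it is at most $1/\xi$, so that $\E\|y+\sqrt tN\|^{-2}\le1/t_0$, where $t_0=\|y\|^2$. Hence, if $r^2(s)\le\alpha_0+\alpha_1s$ for all $s>0$ with $\alpha_0\ge0$, the left side of \eqref{heat} is at most $(\alpha_0+\alpha_1t_0)/t_0$.

In case (I), use $r^2\le r$ and a supporting line of $r$ at $t_0$. In case (II), put $c=r(t_0)$. Then $r^2(s)\le c^2$ for $s\le t_0$, and $r^2(s)\le\min(1,c^2s^2/t_0^2)$ for $s\ge t_0$. The line $c^2+c(1-c^2)s/t_0$ lies above these bounds, and its value at $t_0$ is $c(1+c-c^2)\le5c/4$. \qed

\medskip
We will use the covariance inequality, by which a non-decreasing and a non-increasing function of one random variable have non-positive covariance. We also need the following bound, for $d\ge2$, $y\ne0$ and $s,t>0$:
\begin{equation}\label{cap}
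\Prob(\|y+sU\|\le t)\le C_d\,(t/\|y\|)^{d-1}.
\end{equation}
This is trivial for $t\ge\|y\|/2$. For smaller $t$, the event confines $U$ to a cap of angular radius $\arcsin(t/\|y\|)$. Here and below, $C_d$ denotes a constant depending only on $d$.

\section{Risk analysis for loss \eqref{lossrho} with completely monotone $\rho'$}

\subsection*{A. The loss function}

\begin{assumption}\label{as:cm}
The function $\rho$ is continuous on $[0,\infty)$, $\rho(0)=0$, and $\rho'$ is completely monotone and not constant. Under model \eqref{mixture}, the quantities $\E\rho(R^2)$, $K$ and $\E\{\rho'(R^2)/R^2\}$ are finite.
\end{assumption}

When $\rho'(0)<\infty$, the finiteness conditions say only that $X$ has finite risk and that $a_{MS}>0$. We leave out linear $\rho$, for which the problem reduces to that of Strawderman (1974).

By Bernstein's theorem, $\rho'(t)=\int e^{-st/2}H(ds)$ for a measure $H$ on $[0,\infty)$ which charges $(0,\infty)$. Thus
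\[
\rho=\int\rho_s\,H(ds),\qquad\rho_s(t)=\frac2s(1-e^{-st/2}),\qquad\rho_0(t)=t.
\]
Let $\E^*$ denote expectation when $(V,S)$ has the probability law $K^{-1}(1+sv)^{-d/2}G(dv)H(ds)$, and set
\[
W=\frac{V}{1+SV},\qquad\overline W=\E^*(W\mid V).
\]
Then $W$ is the mixing variance of the tilted density $\rho'f/K$ used by Kubokawa et al.\ (2015) and by MS. In particular $K\,\E^*(1/W)=(d-2)\E\{\rho'(R^2)/R^2\}<\infty$, and
\begin{equation}\label{aMS2}
a_{MS}=\frac{2(d-2)(1-\omega)K}{\omega\rho'(0)\,\E^*(1/W)+(1-\omega)K\,\E^*(1/W)}.
\end{equation}

\subsection*{B. Technical results}

\begin{lemma}\label{lem:order}
Let $F\ge0$. If $F$ is non-increasing, then $\E F(V)\le\E^*F(V)$. If $F$ is non-decreasing, so is $v\mapsto\E^*\{F(W)\mid V=v\}$.
\end{lemma}

\noindent{\bf Proof.} The density of the tilted law of $V$ with respect to $G$ is non-increasing, which gives the first claim. For $v_1<v_2$, the ratio $(1+sv_1)/(1+sv_2)$ decreases in $s$. So the conditional law of $S$ is stochastically non-increasing in $v$, and that of $W=(1/v+S)^{-1}$ is stochastically non-decreasing. \qed

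\medskip
The earlier cut-offs come from replacing $\rho$ by a tangent line. The next lemma uses a change of variables instead, and so retains the benefit of the curvature of $\rho$.

\begin{lemma}\label{lem:key}
Let $\eta,s>0$, $w=1/(\eta+s)$ and $g=g_{a,r}$. In cases (I)--(III), for all $a>0$ and all $\theta$,
\[
(2\pi w)^{-d/2}\int_{\R^d}e^{-\frac\eta2\|x-\theta\|^2-\frac s2\|x+g(x)-\theta\|^2}dx\;>\;1+\frac{sa}{2}\{2(d-2)-a\eta\}\,h(w).
\]
\end{lemma}

\noindent{\bf Proof.} Put $\lambda=sw$, $b=a\eta/2$, $c=d-2-b$, $u=u(x)=\lambda a\psi(x)$ and $T(x)=x+\lambda g(x)=(1-u)x$. We have
\[
\eta\|z\|^2+s\|z+g\|^2=w^{-1}\|z+\lambda g\|^2+\eta\lambda\|g\|^2,
\]
and $\eta\lambda\|g\|^2/2\le bu$ because $r\le1$. With $\phi_w$ the $N_d(0,wI_d)$ density, it therefore suffices to show that
\begin{equation}\label{goal}
\int\phi_w(T(x)-\theta)\,e^{-bu(x)}dx>\int\phi_w(y-\theta)\{1+c\lambda a\psi(y)\}\,dy.
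\end{equation}

Let $d\ge4$. Since $u$ is continuous and non-increasing in $\|x\|$, with limit $0$, the map $T$ is a locally Lipschitz bijection from $D=\{x\ne0:u(x)<1\}$ onto $\R^d\setminus\{0\}$. Almost everywhere on $D$ its Jacobian is positive and equals
\[
(1-u)^{d-1}\{1+u-2\lambda a\,r'(\|x\|^2)\}\le(1-u)^{d-1}(1+u).
\]
By \eqref{rcond}, for $x\in D$ we have $\lambda a\psi(T(x))=\zeta u$ with $1\le\zeta\le(1-u)^{-2}$. Restrict the left side of \eqref{goal} to $D$ and substitute $y=T(x)$. It then remains to prove
\begin{equation}\label{scalar}
Me^{cu}>1+c\zeta u,\qquad\text{where}\quad M=\frac{e^{-(d-2)u}}{(1-u)^{d-1}(1+u)}.
\end{equation}
From $e^t\ge1+t$ we get $Me^{cu}\ge\zeta(1+cu+\log M-\log\zeta)$. So \eqref{scalar} holds, whatever the sign of $c$, if $\log M>\log\zeta-1+1/\zeta$. The right side increases in $\zeta\ge1$. At $\zeta=(1-u)^{-2}$, the difference of the two sides is
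\[
(d-4)\{-\log(1-u)-u\}+\{-\log(1-u^2)-u^2\}>0.
\]

Now let $d=3$ and $r\equiv1$. Then $T$ maps each of the regions $\|x\|^2>\lambda a$ and $0<\|x\|^2<\lambda a$ diffeomorphically onto $\R^3\setminus\{0\}$. The preimages of $y$ are $ty/\|y\|$, where $t-\lambda a/t=\|y\|$. The two roots have product $-\lambda a$, so the values of $u(\cdot)$ at the preimages are $u$ and $1/u$ for some $u\in(0,1)$. The absolute Jacobians there are $(1-u)^2(1+u)$ and $(1-u)^2(1+u)/u^3$. After the substitution, the factor multiplying $\phi_w(y-\theta)$ on the left of \eqref{goal} is
\[
\frac{e^{-bu}+u^3e^{-b/u}}{(1-u)^2(1+u)}>\frac{1+u^3-bu(1+u)}{(1-u)^2(1+u)}=1+\frac{(1-b)u}{(1-u)^2}=1+c\lambda a\psi(y).
\]
This proves \eqref{goal}. \qed

\begin{lemma}\label{lem:mix}
Under Assumption \ref{as:cm}, in cases (I)--(III), and for $0\le\gamma<1$,
\begin{multline*}
\E\left\{\rho\left(\gamma\|Z\|^2+(1-\gamma)\|Z+g_{a,r}(X)\|^2\right)-\rho(\|Z\|^2)\right\}\\
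<(1-\gamma)\,aK\,\E^*h(W)\left\{a\,\E^*\Big(\frac{1-\gamma}{V}+\frac\gamma W\Big)-2(d-2)\right\}.
\end{multline*}
\end{lemma}

\noindent{\bf Proof.} Condition on $V=v$, replace $\rho$ by $\rho_s$ with $s>0$, and put $w=v/(1+sv)$. Apply Lemma \ref{lem:key} with $(1/v+\gamma s,\,(1-\gamma)s)$ in place of $(\eta,s)$. Since $1/v+\gamma s=(1-\gamma)/v+\gamma/w$, the conditional expectation is strictly less than
\[
(1-\gamma)\,a\,(1+sv)^{-d/2}\,h(w)\left\{a\Big(\frac{1-\gamma}v+\frac\gamma w\Big)-2(d-2)\right\}.
\]
For $s=0$ the same bound holds in non-strict form. This follows from Stein's identity, because $\|g_{a,r}\|^2\le a^2\psi$ and $\operatorname{div}g_{a,r}\le-a(d-2)\psi$.

Now integrate with respect to $G(dv)H(ds)$. The bound is integrable since $h$ is bounded and $\E^*(1/W)<\infty$. By Lemmas \ref{lem:m}(a) and \ref{lem:order}, both $h$ and $\bar h(v)=\E^*\{h(W)\mid V=v\}$ are non-decreasing. The covariance inequality gives
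\[
\E^*\frac{h(W)}W\le\E^*h(W)\,\E^*\frac1W,\qquad\E^*\frac{h(W)}V=\E^*\frac{\bar h(V)}V\le\E^*h(W)\,\E^*\frac1V,
\]
and the lemma follows. \qed

\subsection*{C. Dominance results}

\begin{theorem}\label{thm:cutoff}
Consider model \eqref{mixture} and loss \eqref{lossrho}, under Assumption \ref{as:cm} and with $\rho'(0)<\infty$. In cases (I)--(III), $\delta_{a,r}$ has strictly smaller risk than $X$ at every $\theta$ provided
\begin{equation}\label{astar}
0<a\le a^*=\frac{2(d-2)(1-\omega)K}{\kappa\,\omega\rho'(0)\,\E^*(1/\overline W)+(1-\omega)K\,\E^*(1/V)}.
\end{equation}
In case (I), $a^*>a_{MS}$ for every $\omega\in[0,1)$.
\end{theorem}

\noindent{\bf Proof.} Since $W\le V$, Lemma \ref{lem:m}(b) gives $Wm_2(V)\le\kappa h(W)$. Conditioning on $V$ yields $m_2(V)\le\kappa\bar h(V)/\overline W$. The function $m_2$ is non-increasing, and by Lemma \ref{lem:order} both $\bar h(V)$ and $\overline W$ are non-decreasing in $V$. Hence
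\[
\E\psi_2(X)\le\E m_2(V)\le\E^*m_2(V)\le\kappa\,\E^*\{\bar h(V)/\overline W\}\le\kappa\,\E^*h(W)\,\E^*(1/\overline W).
\]
Also $\rho(\|g_{a,r}\|^2)\le\rho'(0)a^2\psi_2$. Together with Lemma \ref{lem:mix} for $\gamma=0$, this gives
\[
\frac{\Delta(\theta)}{a\,\E^*h(W)}<a\left\{\kappa\omega\rho'(0)\E^*\frac1{\overline W}+(1-\omega)K\E^*\frac1V\right\}-2(d-2)(1-\omega)K,
\]
and the right side is non-positive under \eqref{astar}.

For the last claim, compare \eqref{astar} with \eqref{aMS2}. Jensen's inequality gives $\E^*(1/\overline W)\le\E^*(1/W)$, and $\E^*(1/V)=\E^*(1/W)-\E^*S<\E^*(1/W)$. \qed

\begin{theorem}\label{thm:sharp}
Let $X\sim N_d(\theta,\sigma^2I_d)$, and let $\rho$ be as in Theorem \ref{thm:cutoff}.
\begin{enumerate}
\item[\bf(a)] In case (I), with $r$ normalized by $\sup r=1$, the estimator $\delta_{a,r}$ dominates $X$ under loss \eqref{lossrho} if and only if
\[
0<a\le a^*=\frac{2(d-2)\sigma^2(1-\omega)K_+}{\omega\rho'(0)+(1-\omega)K_+},\qquad K_+=\E\rho'(\sigma^2\chi^2_{d+2}).
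\]
\item[\bf(b)] In case (III), Theorem \ref{thm:cutoff} becomes false, for suitable $\rho$ and $\omega$, if $\kappa_3$ is replaced by a smaller constant. Likewise, $0<a<a_{MS}$ does not imply dominance when $d=3$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} By rescaling we may take $\sigma=1$. The Hessian of $L$ is $2\rho'(\|z\|^2)I_d+4\rho''(\|z\|^2)zz^\top$. It is bounded and continuous on $\R^d$, because $H$ is finite and $-t\rho''(t)=\int(st/2)e^{-st/2}H(ds)$.

{\bf(a)} Here $V=1$ and $\overline W=K_+/K$, where
\[
K_+=\int(1+s)^{-d/2-1}H(ds)=\E\{\rho'(R^2)Z_i^2\},\qquad i=1,\dots,d.
\]
So sufficiency is Theorem \ref{thm:cutoff}.

For necessity, let $g=g_{a,r}$ and $\theta=ne_1$ with $n\to\infty$. As $r$ is concave and increases to $1$, its one-sided derivatives satisfy $tr'(t)\to0$ as $t\to\infty$. Consequently, for each $z$,
\[
n\,g(\theta+z)\to-ae_1,\qquad n^2\{g(\theta+z)-g(\theta)\}\to-a(z-2z_1e_1).
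\]
On $\|z\|\le n/2$, these two expressions are bounded by a constant and by a constant times $\|z\|$, respectively.

Let $\E_n$ denote expectation restricted to $\{R\le n/2\}$. Expand $L(Z+g(X))$ about $Z$ to second order. By symmetry $\E_n\nabla L(Z)=0$, so dominated convergence gives
\begin{align*}
n^2\E_n\{L(Z+g(X))-L(Z)\}&\to-2a\,\E\{\rho'(R^2)(R^2-2Z_1^2)\}+\tfrac12a^2\,\E\,\partial_1^2L(Z)\\
&=\{a^2-2a(d-2)\}K_+.
\end{align*}
In the last step we used $\E\,\partial_1^2L(Z)=\E\{Z_1\partial_1L(Z)\}=2K_+$. Similarly, $n^2\E_nL(g(X))\to a^2\rho'(0)$. The event $\{R>n/2\}$ contributes at least $-\E\{L(Z)\I(R>n/2)\}=o(n^{-2})$ to $\Delta(\theta)$. Thus
\[
\liminf_{n\to\infty}n^2\Delta(ne_1)\ge a\left[a\{\omega\rho'(0)+(1-\omega)K_+\}-2(d-2)(1-\omega)K_+\right],
\]
which is positive for $a>a^*$.

{\bf(b)} Let $1\le\kappa'<\kappa_3$, and choose $\gamma\in(1/\kappa_3,1/\kappa')$. Take $\rho=\rho_s$, so that $\rho'(0)=1$ and $W=\overline W=w=1/(1+s)$. We have $\|\theta\|^2m(v)=\varphi(\|\theta\|^2/v)$. Fix $\theta$ with $\gamma\varphi(\|\theta\|^2)>1$. Since $\varphi(\infty)=1$, we can then fix $s$ so large that $\gamma m(1)>m(w)$.

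Stein's identity for $N_3(\theta,wI_3)$ gives $\E\{\nabla L(Z)^\top g_{a,1}(X)\}=-2aKw\,m(w)$. The Taylor remainder is $O(a^2)$, since $\E\|X\|^{-2}<\infty$. By dominated convergence, $a^{-2}\E L(g_{a,1}(X))\to m(1)$ as $a\to0$. So with $a=2\gamma(1-\omega)Kw$ and $\omega\uparrow1$,
\[
\frac{\Delta(\theta)}{a(1-\omega)}\to2Kw\{\gamma m(1)-m(w)\}>0.
\]
As $\omega\uparrow1$, the cut-off \eqref{astar} with $\kappa'$ in place of $\kappa$ is asymptotic to $2(1-\omega)Kw/\kappa'$, and $a_{MS}$ is asymptotic to $2(1-\omega)Kw$. Both eventually exceed $a$. \qed

\begin{remark}
Part (b) conflicts with Theorem 3(a) of MS for $d=3$. The cause is their Lemma 4(a), according to which $\E\|\theta+\sqrt vN\|^{-2}$ decreases in $v$. This is true for $d\ge4$, but false for $d=3$ because $\kappa_3>1$. Their Theorem 3(b) is stated under \eqref{rcond}, but its proof needs their Lemma 5(b), in which $r$ is concave. Case (I) is thus the case established there, and case (II) supplies a cut-off without concavity.
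\end{remark}

\begin{example}
Let $X\sim N_d(\theta,I_d)$ in case (I), with the reflected normal loss $\rho_s$. Then
\[
a^*=\frac{2(d-2)(1-\omega)}{\omega(1+s)^{d/2+1}+1-\omega},\qquad
a_{MS}=\frac{2(d-2)(1-\omega)}{\omega(1+s)^{d/2+1}+(1-\omega)(1+s)}.
\]
The ratio $a^*/a_{MS}$ is unbounded over $(s,\omega)$. For $d=4$, $s=1$ and $\omega=0.1$, the exact cut-off is $2.12$, against $1.38$ for MS and $0.69$ for Hobbad et al.\ (2021).
\end{example}

\section{Risk analysis for loss \eqref{lossrho} with concave $\rho$}

\subsection*{A. The loss function}

We now drop the mixture representation, complete monotonicity, and the finiteness of $\rho'(0)$. Estimators may be randomized, since the loss need not be convex in $\delta$. The right derivative of $\rho$ is denoted by $\rho'$.

\begin{assumption}\label{as:concave}
We have $d\ge2$ and $0<\omega<1$. The function $\rho$ is continuous, non-decreasing and concave on $[0,\infty)$, with $\rho(0)=0$ and $\rho(1)=1$. The density $f(\|x-\theta\|^2)$ is such that $\E(R^2+R^{-1})<\infty$ and $0<K<\infty$.
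\end{assumption}

The condition $\rho(1)=1$ is a normalization. It gives
\begin{equation}\label{rhobounds}
\min(1,t)\le\rho(t)\le\max(1,t),\qquad t\rho'(t)\le\rho(t).
\end{equation}
So the finiteness conditions follow from the conditions $\E R^{\pm2}<\infty$ of Hobbad et al.\ (2021). If $f$ is bounded and non-increasing with $\E R^2<\infty$, the conditions on the density hold for every such $\rho$. The function $\Lambda$ in \eqref{test} is continuous and non-decreasing on $(0,1]$, with $\tau\le\Lambda(\tau)\le1$.

For the negative results we need $X$ to be best equivariant when $\omega=0$, that is,
\begin{equation}\label{anderson}
\E L(Z+c)\ge\E L(Z)\qquad\text{for all }c\in\R^d.
\end{equation}
If $f$ is non-increasing, this follows from Anderson's (1955) inequality $\Prob(\|Z+c\|\le t)\le\Prob(\|Z\|\le t)$. If $L$ is convex, it holds for every $f$ by symmetry.

\subsection*{B. Technical results}

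Put $\nu(g)=\|g\|$ for $\|g\|\le1$, and $\nu(g)=L(g)$ for $\|g\|>1$.

\begin{lemma}\label{lem:incr}
For $z\ne0$, $g\in\R^d$ and $0<\tau\le1$,
\[
|L(z+g)-L(z)|\le4(\|z\|+\|z\|^{-1})\,\nu(g)\qquad\text{and}\qquad\nu(g)\le\tau+\frac{L(g)}{\Lambda(\tau)}.
\]
\end{lemma}

\noindent{\bf Proof.} Suppose $\|g\|\le\|z\|$. Concavity gives $|\rho(t')-\rho(t)|\le|t'-t|\rho(t)/t$, so the increment is at most $3\|g\|L(z)/\|z\|$. If $\|g\|\le1$, apply \eqref{rhobounds}. If $\|g\|>1$, use $L(z)/\|z\|^2\le L(g)/\|g\|^2$ to obtain the bound $3\|z\|L(g)$.

Suppose $\|g\|>\|z\|$. Then $L(z+g)$ and $L(z)$ both lie in $[0,4L(g)]$. This suffices when $\|g\|>1$, and otherwise $L(g)\le1\le\|g\|/\|z\|$.

For the second inequality, consider separately $\|g\|\le\tau$, $\tau<\|g\|\le1$ and $\|g\|>1$. \qed

\medskip
The next lemma provides the ingredients of a dominating estimator. For $0<\epsilon\le1$ and $t\ge0$, define
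\begin{gather*}
\tau(t)=\epsilon(1+t)^{1-d},\qquad\Lambda_\epsilon(v)=\Lambda\big(\epsilon\max(1,v)^{1-d}\big),\qquad n_\epsilon=2\int_0^\infty\Lambda_\epsilon(v)\,dv,\\
q(t)=\frac{2\epsilon}{(1+t)^{d+1}}\int_0^{1+t}v\Lambda_\epsilon(v)\,dv.
\end{gather*}

\begin{lemma}\label{lem:q}
Suppose \eqref{test} holds. Then $n_\epsilon\to0$ as $\epsilon\to0$, and:
\begin{enumerate}
\item[\bf(a)] $q(t)\ge\tau(t)\Lambda(\tau(t))$ and $t^{1-d}\int_0^tq(s)s^{d-1}ds\le n_\epsilon\tau(t)$;
\item[\bf(b)] $q(\|\theta+z\|)\ge(1+\|z\|)^{-d-1}q(\|\theta\|)$;
\item[\bf(c)] $\E q(\|\theta+sU\|)\le C_d(1+s^2)\,q(\|\theta\|)$ for $s>0$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Condition \eqref{test} forces $\Lambda(0+)=0$, so $n_\epsilon\to0$ by dominated convergence. Since $\Lambda_\epsilon$ is non-increasing, the formula $q(t)=2\tau(t)\int_0^1v\Lambda_\epsilon((1+t)v)\,dv$ shows that $q$ is non-increasing and that $q\ge\tau\Lambda(\tau)$. Tonelli's theorem gives $\int_0^\infty q(s)(1+s)^{d-1}ds\le\epsilon n_\epsilon$. As $s/t\le(1+s)/(1+t)$ for $s\le t$, part (a) follows.

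Because $q$ is non-increasing and $(1+t)^{d+1}q(t)$ is non-decreasing, we obtain (b), and also
\[
\frac{q(\|x\|)}{q(\|\theta\|)}\le1+\Big(\frac{1+\|\theta\|}{1+\|x\|}\Big)^{d+1}.
\]
Take $x=\theta+sU$. If $\|\theta\|\le1$ or $\|\theta\|\ge2s$, the right side is at most $1+2^{d+1}$. If $1<\|\theta\|<2s$, then \eqref{cap} gives
\[
\E(1+\|x\|)^{-d-1}=(d+1)\int_0^\infty\frac{\Prob(\|x\|\le t)}{(1+t)^{d+2}}\,dt\le C_d\|\theta\|^{1-d}.
\]
The expected ratio is then at most $1+C_d\|\theta\|^2\le1+4C_ds^2$. \qed

\medskip
Our last lemma constrains any estimator $\delta=X+g$ that is as good as $X$. Conditional expectations below are over the randomization, if there is any. Define
\begin{gather*}
p(x)=\E\{L(g)\mid X=x\},\qquad\bar\nu(x)=\E\{\nu(g)\mid X=x\},\qquad\pi_s(x)=\min\{1,(s/\|x\|)^d\},\\
I(s)=\int\pi_s(x)p(x)\,dx,\qquad k(t)=\E\{(R+R^{-1})\I(R\ge t)\}.
\end{gather*}
The function $k$ is bounded and non-increasing, with $\int_0^\infty k=\E R^2+1$. In particular, $tk(t)$ is bounded.

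\begin{lemma}\label{lem:flux}
Under Assumption \ref{as:concave} and \eqref{anderson}, suppose that $\Delta(\theta)\le0$ for all $\theta$. There are constants $s_0\ge1$ and $C$, and functions $\Gamma_s\ge0$, such that for $s\ge s_0$,
\begin{equation}\label{flux1}
I(s)\le\int\bar\nu\,\Gamma_s\,dx,\qquad\int\Gamma_s\,dx\le Cs^{d-1},\qquad I(s)\le Cs^{d-1},
\end{equation}
and
\begin{equation}\label{flux2}
\Gamma_s(x)\le\begin{cases}C\,k(s/2),&\|x\|\le s/2,\\ C\,s^{d-1}\|x\|^{-d},&\|x\|>s/2.\end{cases}
\end{equation}
\end{lemma}

The proof is in the Appendix. It averages the risk over large balls, a classical device in admissibility arguments (Blyth, 1951; Brown, 1966).

\subsection*{C. Dominance and admissibility results}

\begin{theorem}\label{thm:test}
Consider loss \eqref{lossrho} under Assumption \ref{as:concave}.
\begin{enumerate}
\item[\bf(a)] If \eqref{test} holds, some estimator has strictly smaller risk than $X$ at every $\theta$. It can be taken non-randomized if $\rho(u^2)/u$ is non-decreasing near $0$.
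\item[\bf(b)] If \eqref{test} fails and \eqref{anderson} holds, every estimator whose risk nowhere exceeds that of $X$ equals $X$ almost surely. Thus $X$ is admissible, and is the unique minimax estimator.
\item[\bf(c)] If $\rho'(0)=\infty$ and \eqref{anderson} holds, no estimator $\delta_{a,r}$ satisfying \eqref{rcond} dominates $X$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} {\bf(a)} With $C_d$ from Lemma \ref{lem:q}(c), set
\[
B_1=C_d\,\E[\{1+\rho'(R^2)\}(1+R^2)],\qquad B_2=\frac{2(1-\omega)}d\,\E\frac{R^2\rho'(R^2)}{(1+R)^{d+1}}.
\]
Both are finite and positive, by \eqref{rhobounds} and Assumption \ref{as:concave}, and neither depends on $\epsilon$. Fix $A>B_1/B_2$, and then $\epsilon$ with $An_\epsilon\le1$. Define
\begin{equation}\label{gbar}
\bar g(x)=-\frac{A\,x}{\|x\|^d}\int_0^{\|x\|}q(t)t^{d-1}dt.
\end{equation}
This field is continuously differentiable, with $\operatorname{div}\bar g(x)=-Aq(\|x\|)$. By Lemma \ref{lem:q}(a), $\|\bar g(x)\|\le\tau(\|x\|)$.

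Given $X=x$, let $u$ be the smallest minimizer of $\rho(u^2)/u$ on $[\tau(\|x\|),1]$. Put $g=-ux/\|x\|$ with probability $\|\bar g(x)\|/u$, and $g=0$ otherwise. Then $\E\{L(g)\mid x\}=\|\bar g(x)\|\Lambda(\tau(\|x\|))$ and $\|g\|\le1$. Hence
\begin{equation}\label{gprops}
\E(g\mid x)=\bar g(x),\qquad\E(\|g\|^2\mid x)\le\E\{L(g)\mid x\}\le q(\|x\|).
\end{equation}
If $\rho(u^2)/u$ is non-decreasing near $0$, then $\Lambda(0+)=0$ implies $\tau\Lambda(\tau)=\rho(\tau^2)$ for small $\tau$. For small $\epsilon$, the non-randomized choice $g=\bar g$ then satisfies \eqref{gprops} as well.

For $\delta=X+g$, the tangent inequality for $\rho$ and \eqref{gprops} give
\[
\Delta(\theta)\le\E[\{1+\rho'(R^2)\}q(\|X\|)]+2(1-\omega)\E\{\rho'(R^2)Z^\top\bar g(X)\}.
\]
By Lemma \ref{lem:q}(c), the first term is at most $B_1q(\|\theta\|)$. By the divergence theorem, $\E\{Z^\top\bar g(X)\mid R\}$ equals $R^2/d$ times the average of $\operatorname{div}\bar g$ over the ball of radius $R$ about $\theta$. By Lemma \ref{lem:q}(b), the second term is therefore at most $-AB_2q(\|\theta\|)$. Thus $\Delta(\theta)\le(B_1-AB_2)q(\|\theta\|)<0$.

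\medskip
{\bf(b)} Suppose that $\Delta\le0$ and that $p$ is not zero almost everywhere. We show that \eqref{test} holds. By Lemma \ref{lem:flux}, $I$ is finite. It is also positive, non-decreasing and continuously differentiable on $(0,\infty)$, with
\[
I'(s)=d\,s^{d-1}\int_{\|x\|>s}\|x\|^{-d}p(x)\,dx.
\]
Lemma \ref{lem:incr} gives $\bar\nu\le\tau+p/\Lambda(\tau)$ for every number $\tau\in(0,1]$. Insert this in \eqref{flux1} and use \eqref{flux2}. For some $C_1$, all $s\ge s_0$ and all $\tau\in(0,1]$, we get
\begin{equation}\label{diffineq}
I(s)\le C_1\tau s^{d-1}+\frac{C_1}{\Lambda(\tau)}\{k(s/2)I(s)+I'(s/2)\}.
\end{equation}
Choose $\alpha>0$ so small that $\alpha C_1\le1/2$ and $\alpha I(s)\le s^{d-1}$ for $s\ge s_0$. Put
\[
J(s)=\{\alpha I(s)\}^{1/(d-1)},\qquad t(s)=s/J(s)\ge1.
\]
Take $\tau=t(s)^{1-d}=\alpha I(s)s^{1-d}$ in \eqref{diffineq}. The first term on the right is then at most $I(s)/2$. Since $I$ and $J$ are non-decreasing,
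\[
\frac{\Lambda(t(s)^{1-d})}{J(s)}\le2C_1\left\{\frac{k(s/2)}{J(s_0)}+\frac{I'(s/2)}{I(s/2)J(s/2)}\right\}.
\]
The right side is integrable on $[s_0,\infty)$, because $k$ is integrable and $I'/(IJ)=-(d-1)(1/J)'$. So
\[
B=\int_{s_0}^\infty\frac{\Lambda(t(s)^{1-d})}{J(s)}\,ds<\infty.
\]
If $t(s)$ were bounded, this integrand would be at least a positive multiple of $1/s$, as $J(s)\le s$. Hence $t(s)$ is unbounded. Finally $t'(s)\le1/J(s)$, so for every $s_1>s_0$,
\[
\int_{t(s_0)}^{t(s_1)}\Lambda(t^{1-d})\,dt=\int_{s_0}^{s_1}\Lambda(t(s)^{1-d})\,t'(s)\,ds\le B.
\]
This proves \eqref{test}. Therefore, when \eqref{test} fails, $\Delta\le0$ forces $p=0$ almost everywhere, that is, $\delta=X$ almost surely. The minimax claim follows because $X$ has constant risk.

\medskip
{\bf(c)} Suppose that $\delta_{a,r}$ satisfies $\Delta\le0$. Here $\bar\nu(x)\le a/\|x\|+p(x)$, and \eqref{flux2} implies $\Gamma_s\le C_2\pi_s/s$. Since $\int\pi_s(x)\|x\|^{-1}dx=C_ds^{d-1}$, \eqref{flux1} yields $I(s)\le C_3\{s^{d-2}+I(s)/s\}$. Hence $I(s)=O(s^{d-2})$.

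On the other hand, for $s\ge2$ the shell $s/2<\|x\|\le s$ contributes at least a positive multiple of $s^d\rho(a^2r^2(1)/s^2)$ to $I(s)$. So $\rho(t)/t$ is bounded as $t\to0$, that is, $\rho'(0)<\infty$. \qed

\begin{corollary}\label{cor:power}
Let $d\ge2$ and $0<\omega<1$, and let $f$ be bounded and non-increasing with $\E R^2<\infty$. Under the loss
\[
\omega\|\delta-X\|^{2\beta}+(1-\omega)\|\delta-\theta\|^{2\beta},\qquad0<\beta\le1,
\]
$X$ is inadmissible if and only if $(d-1)(2\beta-1)>1$. In that case it is dominated by $X+\bar g(X)$, with $\bar g$ as in \eqref{gbar}. For $\beta<1$, it is never dominated by a Baranchik-type estimator.
\end{corollary}

\noindent{\bf Proof.} We have $\Lambda(\tau)=\tau^{2\beta-1}$ for $\beta>1/2$, and $\Lambda\equiv1$ for $\beta\le1/2$. Apply Theorem \ref{thm:test}. \qed

\begin{remark}
For example, inadmissibility starts at $d=4$ when $\beta=3/4$, and at $d=7$ when $\beta=3/5$. For balanced Euclidean distance ($\beta=1/2$), $X$ is admissible for every $d\ge2$, however small $\omega>0$ is. For $\beta>1/2$, the admissibility condition $d\le2\beta/(2\beta-1)$ says that $\R^d$ is parabolic for the exponent conjugate to $2\beta$. Theorem \ref{thm:test} is in this sense a statistical analogue of the vector field criterion for parabolicity of Gol'dshtein \& Troyanov (1999), in the spirit of Brown's (1971) link between admissibility and recurrence. Neither result is used in the proof.
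\end{remark}

\begin{remark}
If $\rho'(0)<\infty$, then $\rho(u^2)/u$ increases near $0$ and $\Lambda(\tau)\sim\rho'(0)\tau$. So \eqref{test} holds exactly when $d\ge3$. Part (a) thus also extends the inadmissibility conclusion of Hobbad et al.\ (2021) to $d=3$.
\end{remark}

\section{Risk analysis for loss \eqref{lossell}}

Let $\ell\ge0$, put $\rho(t)=\ell((1-\omega)t)-\ell(0)$, and define $\E^*$ and $W$ from this $\rho$ as in Section 3A. In this notation, the cut-off in Theorem 4 of MS is $2(d-2)/\E^*(1/W)$.

\begin{theorem}\label{thm:ell}
Consider model \eqref{mixture} and loss \eqref{lossell}, and suppose that $\rho$ satisfies Assumption \ref{as:cm}. In cases (I)--(III), $\delta_{a(1-\omega),r}$ has strictly smaller risk than $X$ at every $\theta$ provided
\[
0<a\le\frac{2(d-2)}{(1-\omega)\,\E^*(1/V)+\omega\,\E^*(1/W)}.
\]
This cut-off is strictly larger than that of MS.
\end{theorem}

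\noindent{\bf Proof.} For $\delta=X+(1-\omega)g$, expanding the squares gives
\[
\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2=(1-\omega)\left\{\omega\|Z\|^2+(1-\omega)\|Z+g\|^2\right\}.
\]
Dominance now follows from Lemma \ref{lem:mix} with $\gamma=\omega$. The comparison follows from $\E^*(1/V)<\E^*(1/W)$. \qed

\begin{example}
Let $X\sim N_d(\theta,I_d)$ with $d\ge4$, and let $\ell(t)=t^\beta$ with $0<\beta<1$. Then $\E^*(1/V)=1$ and $\E^*(1/W)=(d-2)/(d+2\beta-4)$. For $d=4$ and $\beta=\omega=1/2$, the cut-off rises from $2$ to $8/3$. With the same function in loss \eqref{lossrho}, $X$ is admissible by Corollary \ref{cor:power}.
\end{example}

\section{Concluding remarks}

For loss \eqref{lossrho} we have determined, under the stated assumptions, when $X$ can be dominated in unimodal spherical models, and how large the Baranchik constant can be in the normal model with $d\ge4$. The first answer depends only on $d$ and on the behaviour of $\rho$ near zero.

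We do not claim that \eqref{astar} is exact for non-degenerate mixtures, or for each individual loss when $d=3$, nor that $5/4$ is the best constant in case (II). The constants in \eqref{gbar} were not chosen to maximize the risk reduction. Models with unknown scale remain to be studied.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:flux}}

Let $\mu(dx)=p(x)\,dx$, and let $B_T$ be the closed ball of radius $T$ about $0$. The constant $C$ may change from line to line, but does not depend on $x$, $s$ or $T$. Choose $s_0\ge1$ with $\Prob(R\le s_0)\ge1/2$.

\medskip\noindent{\it Step 1: a local bound.} Since $\Delta\le0$, we have $\omega\E p(\theta+Z)\le(1-\omega)\E L(Z)$ for all $\theta$. Integrate over $\theta$ in a ball of radius $s_0+1$. This shows that the concentric unit ball has $\mu$-measure at most $C$, uniformly in its centre. By covering,
\begin{equation}\label{shell}
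\mu\{j\le\|x\|<j+1\}\le C(1+j)^{d-1},\qquad j=0,1,\dots
\end{equation}

\medskip\noindent{\it Step 2: averaging over $B_T$.} Let $T\ge s_0$ and $D(x,z)=\E\{L(z+g)-L(z)\mid X=x\}$. Integrate $\Delta\le0$ over $B_T$ and substitute $x=\theta+z$. Fubini's theorem applies because each term of the risk is non-negative and bounded in $\theta$. We get
\begin{equation}\label{avg}
\omega\int p(x)\,\Prob(x-Z\in B_T)\,dx+(1-\omega)\int\E\{\I_{B_T}(x-Z)D(x,Z)\}\,dx\le0.
\end{equation}
If $x\in B_T$, $R\le s_0$, and the angle between $Z$ and $x$ is at most $\pi/3$, then $\|x-Z\|\le\max(\|x\|,R)\le T$. So the first integral in \eqref{avg} is at least a fixed positive multiple of $\mu(B_T)$.

By \eqref{anderson}, $\E D(x,Z)\ge0$ for almost every $x$. With Lemma \ref{lem:incr}, this gives
\[
\E\{\I_{B_T}(x-Z)D(x,Z)\}\ge\E[\{\I_{B_T}(x-Z)-\I_{B_T}(x)\}D(x,Z)]\ge-4\bar\nu(x)\gamma_T(x),
\]
where $\gamma_T(x)=\E\{(R+R^{-1})\,|\I_{B_T}(x-Z)-\I_{B_T}(x)|\}$. Hence, for a constant $C_0$,
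\begin{equation}\label{ball}
\mu(B_T)\le C_0\int\bar\nu\,\gamma_T\,dx,\qquad T\ge s_0.
\end{equation}

\medskip\noindent{\it Step 3: bounds on $\gamma_T$.} We have
\begin{equation}\label{gamma}
\int\gamma_T\,dx\le CT^{d-1},\qquad\gamma_T(x)\le C\,k\big(\big|\|x\|-T\big|\big)\min\{1,(T/\|x\|)^{d-1}\}.
\end{equation}
The first bound holds because the symmetric difference of $B_T$ and $B_T+z$ has volume at most $C_dT^{d-1}\|z\|$. For the second, the two indicators can differ only if $R\ge|\|x\|-T|$. When $\|x\|>T$ they differ only if also $x-Z\in B_T$, and we apply \eqref{cap} conditionally on $R$.

Sum the second bound over the shells in \eqref{shell}. Since $k$ is bounded, monotone and integrable,
\[
\int\gamma_T\,d\mu\le CT^{d-1}\sum_{j\ge0}k\big((|j-T|-1)_+\big)\le CT^{d-1}.
\]
As $\bar\nu\le1+p$, \eqref{ball} now gives $\mu(B_T)\le CT^{d-1}$ for $T\ge s_0$.

\medskip\noindent{\it Step 4: averaging over $T$.} Tonelli's theorem gives $I(s)=d\,s^d\int_s^\infty\mu(B_T)T^{-d-1}dT$. Define
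\[
\Gamma_s(x)=C_0\,d\,s^d\int_s^\infty\gamma_T(x)\,T^{-d-1}dT.
\]
The three inequalities in \eqref{flux1} follow from \eqref{ball} and Step 3.

If $\|x\|\le s/2$, then $\gamma_T(x)\le Ck(s/2)$ for all $T\ge s$, which is the first part of \eqref{flux2}. Let $\|x\|>s/2$, and split the integral defining $\Gamma_s$ into two ranges. For $T\ge\max(s,\|x\|/2)$, use $s^dT^{-d-1}\le2^ds^{d-1}\|x\|^{-d}$ and the integrability of $k$. For $s\le T<\|x\|/2$, \eqref{gamma} gives
\[
\gamma_T(x)\le Ck(\|x\|/2)(T/\|x\|)^{d-1}\le CT^{d-1}\|x\|^{-d}.
\]
This range therefore contributes at most $Cs^d\|x\|^{-d}\int_s^\infty T^{-2}dT=Cs^{d-1}\|x\|^{-d}$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} 6, 170--176.

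Baranchik, A.J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. {\it Ann. Math. Statist.} 41, 642--645.

Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.} 22, 22--42.

Brandwein, A.C. \& Strawderman, W.E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. {\it Ann. Statist.} 8, 279--284.

Brown, L.D. (1966). On the admissibility of invariant estimators of one or more location parameters. {\it Ann. Math. Statist.} 37, 1087--1136.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.} 42, 855--903.

Dey, D.K., Ghosh, M. \& Strawderman, W.E. (1999). On estimation with balanced loss functions. {\it Statist. Probab. Lett.} 45, 97--101.

Gol'dshtein, V. \& Troyanov, M. (1999). The Kelvin--Nevanlinna--Royden criterion for $p$-parabolicity. {\it Math. Z.} 232, 607--619.

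Hobbad, L., Marchand, \'E. \& Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

Kubokawa, T., Marchand, \'E. \& Strawderman, W.E. (2015). On improved shrinkage estimators for concave loss. {\it Statist. Probab. Lett.} 96, 241--246.

Marchand, \'E. \& Strawderman, W.E. (2020). On shrinkage estimation for balanced loss functions. {\it J. Multivariate Anal.} 175, 104558. arXiv:1904.03171.

Strawderman, W.E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. {\it J. Multivariate Anal.} 4, 255--264.

Zellner, A. (1994). Bayesian and non-Bayesian estimation using balanced loss functions. In {\it Statistical Decision Theory and Related Topics V}, Springer, 377--390.

\endgroup
\end{document}
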